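# The General Form and Uniqueness of Dual-Valued Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Ding, and Wei used the Gâteaux derivative to extend real norms to dual-valued norms. For real dual matrices with a compact singular value decomposition, they expressed the extended Ky Fan $p$-$k$-norm through singular values. We determine all dual-valued norms in finite dimensions: each is given by a unique real norm and a unique convex-concave function on the graph of its subdifferential. The Gâteaux extension is the only extension of a given norm exactly when every subdifferential at a nonzero point is the closed convex hull of the gradients that it contains. Over $\mathbb R[\epsilon]/(\epsilon^{d+1})$ with $d\ge2$, the extension is unique exactly when the norm is polyhedral. For every $d\ge1$ and for real, complex, or quaternion matrices, the unitarily invariant dual-valued norms are precisely the dual-valued symmetric gauge functions of the singular values. In particular, the Ky Fan formula holds for every dual matrix, and for $d=1$ it gives the only extension of the Ky Fan $p$-$k$-norm.

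## 1. Introduction

Dual numbers go back to Clifford [2] and Study [19], and they remain a standard tool in kinematics. Gu and Luh (1987) [4] evaluated differentiable functions at dual numbers by Taylor expansion. Replacing the relation $\epsilon^2=0$ by $\epsilon^{d+1}=0$ gives the dual numbers of order $d$, also called multidual numbers, which record $d$ derivatives [3].

Norms and singular values over these algebras are more recent. Qi, Ling, and Yan (2022) [15] ordered the dual numbers and introduced the vector 1-, 2-, and $\infty$-norms. Miao and Huang (2023) [10] treated $p$-norms with integer $p$ and their operator norms. Gutin (2022) [5] and Qi and Luo [16] obtained the singular value decomposition (SVD) of dual real and dual quaternion matrices. Gutin (2026) [6] gave a real SVD over formal power series.

The closest work is that of Wei, Ding, and Wei (2024) [22]. They proved that, for every real vector or matrix norm, the *dual continuation*
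$$
T_1(x_{\rm s}+x_{\rm i}\epsilon)=\|x_{\rm s}\|+\max_{g\in\partial\|x_{\rm s}\|}\langle g,x_{\rm i}\rangle\,\epsilon \tag{1.1}
$$
is a dual-valued norm and inherits unitary invariance [22, Theorems 4.2, 5.2, and 5.6]. They also proved that, if a real dual matrix has a compact dual SVD, then its continued Ky Fan $p$-$k$-norm is the continued $p$-norm of its first $k$ singular values [22, Theorem 5.20]. This hypothesis excludes, for example, $\operatorname{diag}(1,\epsilon)$.

These theorems construct one family of norms at order one. They do not say which other dual-valued norms exist, whether the norm axioms force (1.1), or what happens at higher orders. We address these questions in finite dimensions.

1. **General form.** Theorem 4.1 parametrizes all dual-valued norms of order one. Formula (1.1) is the case in which the parameter vanishes. Theorem 4.3 characterizes the norms of any order by interpolation on finite sets with polyhedral norms.
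2. **Uniqueness.** Theorem 4.4 gives a necessary and sufficient condition for (1.1) to be the only extension of a real norm. Theorem 4.6 shows that, at each order $d\ge2$, uniqueness holds exactly for polyhedral norms.
3. **Singular values.** Theorem 5.1 describes all unitarily invariant dual-valued norms of every order over $\mathbb R$, $\mathbb C$, and $\mathbb H$, with no hypothesis on the matrix. Theorem 5.7 shows that any norm of order one that agrees with the Ky Fan $p$-$k$-norm on ordinary matrices satisfies the formula of [22] on all dual matrices. It also finds the exact orders at which that norm can be continued by Taylor expansion.

Section 2 fixes notation, and Section 3 introduces two extensions of order $d$. Sections 4 and 5 treat vector and matrix norms. Section 6 applies the results to an extremal problem from causal emergence, and Section 7 summarizes.

## 2. Preliminaries

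Fix $d\ge1$ and let $\mathbb D_d=\mathbb R[\epsilon]/(\epsilon^{d+1})$. An element is positive if its first nonzero coefficient is positive. This defines a total order in which sums and products of nonnegative elements are nonnegative. Put $|a|=\max\{a,-a\}$.

Throughout, $\mathcal X$ is a nonzero finite-dimensional Euclidean space. Let $\mathcal X_d$ consist of the expressions $x=\sum_{j=0}^d x^{(j)}\epsilon^j$ with $x^{(j)}\in\mathcal X$. We write $x_{\rm s}=x^{(0)}$ for the standard part, $x_{\rm i}=x^{(1)}$, and $x(t)=\sum_jx^{(j)}t^j$ for real $t$. Linear maps on $\mathcal X$ act on $\mathcal X_d$ coefficientwise.

A real function $h$ has the *expansion* $a\in\mathbb D_d$, written $h(t)\approx a$, if $h(t)=a(t)+o(t^d)$ as $t\downarrow0$. Expansions are unique. They respect sums, products, absolute values, and weak inequalities.

**Lemma 2.1.** *If $0\le a\le b$ in $\mathbb D_d$, then $a=\lambda b$ for some $\lambda\in\mathbb D_d$ with $0\le\lambda\le1$.*

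*Proof.* We may assume $b\ne0$. The rational function $a(t)/b(t)$ lies in $[0,1]$ for small $t>0$, so it is analytic at $0$. Let $\lambda$ be its expansion. ∎

The next definition is that of [22] when $d=1$.

**Definition 2.2.** A *dual-valued norm of order $d$* is a map $f:\mathcal X_d\to\mathbb D_d$ such that, for all $x,y\in\mathcal X_d$ and $a\in\mathbb D_d$,
$$
f(x)>0\ \text{ if }x\ne0,\qquad f(ax)=|a|f(x),\qquad f(x+y)\le f(x)+f(y).
$$
It is an *extension* of a real norm $\|\cdot\|$ if $f(x)=\|x\|$ for all $x\in\mathcal X$.

**Lemma 2.3.** *For every dual-valued norm $f$ there is a norm on $\mathcal X$ such that the standard part of $f(x)$ is $\|x_{\rm s}\|$.*

*Proof.* Since $\epsilon^df(x)=f(\epsilon^dx_{\rm s})$, the standard part of $f(x)$ depends only on $x_{\rm s}$ and is positive when $x_{\rm s}\neq0$. Take standard parts in the other two axioms. ∎

For a real norm, let $B^*=\{g:\langle g,x\rangle\le\|x\|\text{ for all }x\in\mathcal X\}$. The subdifferential
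$$
\partial\|x\|=\{g\in B^*:\langle g,x\rangle=\|x\|\}
$$
is nonempty, compact, and convex. It follows from this description that
$$
\|x+y\|=\|x\|+\|y\|\iff\partial\|x\|\cap\partial\|y\|\ne\emptyset\iff\partial\|x+y\|=\partial\|x\|\cap\partial\|y\|. \tag{2.1}
$$
We call $g$ a *gradient* if $\partial\|z\|=\{g\}$ for some $z\ne0$. A norm is *polyhedral* if its unit ball is a polytope. We denote by $\Gamma$ the group of orthogonal maps of $\mathcal X$ that preserve the norm. It contains $-I$, and $\partial\|\gamma x\|=\gamma\,\partial\|x\|$ for $\gamma\in\Gamma$. Standard facts of convex analysis are taken from [18].

## 3. Dual Continuation

Formula (1.1) has two natural analogues of order $d$.

**Definition 3.1.** The *lexicographic extension* of a real norm is
$$
L_d(x)=\max_{g\in B^*}\langle g,x\rangle,\qquad x\in\mathcal X_d,
$$
where the maximum is taken in $\mathbb D_d$. The norm has a *dual continuation of order $d$* if $\|x(t)\|$ has an expansion $T_d(x)$ for every $x\in\mathcal X_d$.

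The maximum exists, since one maximizes the coefficients in turn over nested compact sets. These coefficients are the iterated directional derivatives used by Nesterov [12]. By the max formula for directional derivatives, $T_1$ always exists and is given by (1.1). Thus $T_1=L_1$, and the first two coefficients of $L_d(x)$ are those of $L_1(x_{\rm s}+x_{\rm i}\epsilon)$.

**Proposition 3.2.** *The map $L_d$ is a $\Gamma$-invariant extension of the norm. So is $T_d$, when it exists.*

*Proof.* The map $L_d$ is the maximum of a family of $\mathbb D_d$-linear forms. This family is symmetric and separates points, which gives the three axioms.

For $T_d$, take expansions in the real axioms and use $(ax)(t)=a(t)x(t)+O(t^{d+1})$. If $x\ne0$, then $\|x(t)\|$ is at least a positive multiple of $t^d$ for small $t>0$, so $T_d(x)>0$.

Both maps are clearly $\Gamma$-invariant and agree with the norm on $\mathcal X$. ∎

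The two can differ. For the Euclidean norm, $L_2(1,\epsilon)=1$ and $T_2(1,\epsilon)=1+\epsilon^2/2$.

## 4. Dual-Valued Vector Norms

The space $\mathcal X$ is arbitrary, so the results of this section also apply to matrix norms.

### 4.1. The General Form

Given a real norm, consider functions $c(x,g)\in[-\infty,\infty)$ defined for $0\ne x\in\mathcal X$ and $g\in\partial\|x\|$. Call $c$ *admissible* if it satisfies the following conditions.

- **(C1)** $c(x,\cdot)$ is concave, upper semicontinuous, and not identically $-\infty$.
- **(C2)** $c(\lambda x,\operatorname{sign}(\lambda)g)=|\lambda|c(x,g)$ for real $\lambda\ne0$.
- **(C3)** $c(x+x',g)\le c(x,g)+c(x',g)$ whenever $g\in\partial\|x\|\cap\partial\|x'\|$.

**Theorem 4.1 (General Form).** *A map $f:\mathcal X_1\to\mathbb D_1$ is a dual-valued norm if and only if there are a real norm and an admissible function $c$ such that*
$$
f(x_{\rm s}+x_{\rm i}\epsilon)=
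\begin{cases}
\|x_{\rm s}\|+\max\limits_{g\in\partial\|x_{\rm s}\|}\big\{\langle g,x_{\rm i}\rangle+c(x_{\rm s},g)\big\}\,\epsilon,&x_{\rm s}\ne0,\\[2mm]
\|x_{\rm i}\|\,\epsilon,&x_{\rm s}=0.
\end{cases} \tag{4.1}
$$
*Both the norm and $c$ are determined by $f$.*

*Proof.* By Lemma 2.3, we need only consider maps $f(x+y\epsilon)=\|x\|+b(x,y)\epsilon$ with $x,y\in\mathcal X$. Comparing coefficients shows that such a map is a dual-valued norm exactly when, for all real $\lambda\neq0$ and $\mu$,
$$
b(0,y)=\|y\|,\qquad b(\lambda x,\lambda y)=|\lambda|b(x,y),\qquad b(x,y+\mu x)=b(x,y)+\mu\|x\|, \tag{4.2}
$$
and
$$
b(x+x',y+y')\le b(x,y)+b(x',y')\quad\text{whenever }\|x+x'\|=\|x\|+\|x'\|. \tag{4.3}
$$
The identities (4.2) express homogeneity for the scalars $\epsilon$, $\lambda$, and $1+\mu\epsilon$, whose products exhaust $\mathbb D_1$.

*Necessity.* Fix $x\ne0$. Applying (4.3) to $\theta x$ and $(1-\theta)x$, for $0<\theta<1$, shows that $b(x,\cdot)$ is convex. Taking $x'=0$ gives $b(x,y)\le b(x,0)+\|y\|$. For $g\in\mathcal X$, put
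$$
c(x,g)=\inf_y\{b(x,y)-\langle g,y\rangle\}.
$$
Suppose $c(x,g)>-\infty$. Then $\langle g,y\rangle-\|y\|$ is bounded above, so $g\in B^*$. Taking $y=\mu x$ with $\mu\in\mathbb R$ and using (4.2) gives $\langle g,x\rangle=\|x\|$. Hence $g\in\partial\|x\|$.

We always have $b(x,y)\ge\langle g,y\rangle+c(x,g)$. Equality holds when $g$ is a subgradient at $y$ of the finite convex function $b(x,\cdot)$. This proves (4.1). It also proves (C1), because $c(x,\cdot)$ is an infimum of affine functions. Condition (C2) follows from (4.2).

Finally, let $g\in\partial\|x\|\cap\partial\|x'\|$. Then (4.3) applies by (2.1). Subtracting $\langle g,y+y'\rangle$ and taking infima over $y$ and $y'$ gives (C3).

*Sufficiency.* By (C1), the maximum in (4.1) is attained and finite. The identities (4.2) follow from (C2) and from $\langle g,x\rangle=\|x\|$ for $g\in\partial\|x\|$.

If $x=x'=0$, then (4.3) is the real triangle inequality. If exactly one of them vanishes, say $x'$, it follows from $\langle g,y'\rangle\le\|y'\|$. Otherwise, take $g$ attaining the maximum for $b(x+x',y+y')$. By (2.1), $g\in\partial\|x\|\cap\partial\|x'\|$, and (C3) gives (4.3).

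*Uniqueness.* The norm is the standard part of $f$. Extend $-c(x,\cdot)$ by $+\infty$ outside $\partial\|x\|$. This is a closed proper convex function whose conjugate is $b(x,\cdot)$, so the Fenchel–Moreau theorem determines it. ∎

**Example 4.2.** Let $h:\mathbb R^n\to\mathbb R$ be any function with $h(\lambda x)=|\lambda|h(x)$. Then $c(x,g)=h(x)$ is admissible for the Euclidean norm, because (C3) involves only positively proportional vectors. For $n\ge2$, a dual-valued norm therefore need not even be measurable.

At all orders we have the following description. Suppose that the standard parts of $u_1,\dots,u_M\in\mathcal X_d$ span $\mathcal X$. For small $t>0$, let $\|\cdot\|_t$ be the norm with unit ball $\operatorname{conv}\{\pm u_1(t),\dots,\pm u_M(t)\}$. We call this a *polyhedral family*. Its norms are equivalent to the Euclidean norm, uniformly for small $t$.

**Theorem 4.3.** *A map $f:\mathcal X_d\to\mathbb D_d$ is a dual-valued norm if and only if, for each finite set $S\subset\mathcal X_d$, some polyhedral family satisfies $\|x(t)\|_t\approx f(x)$ for all $x\in S$.*

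*Proof.* For sufficiency, take $S=\{x,y,x+y,ax\}$ and pass to expansions as in Proposition 3.2.

For necessity, enlarge $S$ so that it contains a basis of $\mathcal X$. Write each nonzero $x\in S$ as $\epsilon^\nu w$ with $w_{\rm s}\ne0$. By Lemma 2.3, $f(w)$ is invertible. The vector $u=w/f(w)$ satisfies $f(u)=1$ and $x=f(x)u$. Let $u_1,\dots,u_M$ be the vectors obtained in this way. Then
$$
\|u_j(t)\|_t=\min\Big\{\sum_l|\lambda_l|:\ \sum_l\lambda_lu_l(t)=u_j(t)\Big\}\le1.
$$
The minimum is attained by coefficients supported on a basis chosen from the $u_l(t)$. For small $t>0$, the index sets that give bases do not depend on $t$. Each gives coefficients that are rational functions of $t$. Rational functions have constant sign for small $t>0$, so one index set is optimal for all such $t$.

Its coefficients $\lambda_l(t)$ are bounded, so they have expansions $a_l$. We obtain $u_j=\sum_la_lu_l$ and
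$$
1=f(u_j)\le\sum_l|a_l|\le1.
$$
Hence $\|u_j(t)\|_t\approx1$. If $u_j$ is the vector attached to $x$, then $x(t)=f(x)(t)\,u_j(t)+O(t^{d+1})$, and so $\|x(t)\|_t\approx f(x)$. ∎

### 4.2. Uniqueness at Order One

The relevant property of a real norm is
$$
\partial\|x\|=\overline{\operatorname{conv}}\{g\in\partial\|x\|:\ g\text{ is a gradient}\}\quad\text{for every }x\ne0. \tag{G}
$$
The gradients here must themselves belong to $\partial\|x\|$. Smooth norms satisfy (G). So do polyhedral norms, since every vertex of $B^*$ is then a gradient.

**Theorem 4.4.** *Every extension $f$ of order one of a real norm satisfies $f\le T_1$. Moreover, the following are equivalent.*

- (i) *$T_1$ is the only extension of order one.*
- (ii) *$T_1$ is the only $\Gamma$-invariant extension of order one.*
- (iii) *The norm satisfies* (G).

*Proof.* The map (4.1) extends $\|\cdot\|$ exactly when $\max_gc(x,g)=0$ for all $x\ne0$. In that case $c\le0$, so $f\le T_1$.

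(iii)⇒(i). Let $c$ correspond to an extension. Let $g\in\partial\|x\|$ be a gradient, say $\partial\|z\|=\{g\}$. By (2.1), $\partial\|x+z\|=\{g\}$. Hence $c(z,g)=c(x+z,g)=0$, and (C3) gives $c(x,g)\ge0$. The set $\{g:c(x,g)\ge0\}$ is closed and convex by (C1). By (G) it equals $\partial\|x\|$, so $c=0$.

(i)⇒(ii) is immediate.

(ii)⇒(iii). For $z\neq0$, let $m(z)$ be the centroid of $\partial\|z\|$ in its affine hull. It lies in the relative interior of $\partial\|z\|$. Put
$$
E=\{m(z):z\ne0\},\qquad H(x)=\overline{\operatorname{conv}}\,(E\cap\partial\|x\|).
$$
Define $c(x,g)=0$ for $g\in H(x)$ and $c(x,g)=-\infty$ otherwise. Condition (C1) holds since $m(x)\in H(x)$, and (C2) holds since $E=-E$. In the situation of (C3), formula (2.1) gives $H(x+x')\subset H(x)\cap H(x')$, so (C3) holds too.

Thus $c$ defines an extension, which is $\Gamma$-invariant because $E$ is. By (ii) and the uniqueness in Theorem 4.1, $H(x)=\partial\|x\|$ for all $x\ne0$.

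We deduce (G) by induction on $\dim\partial\|x\|$. The case of dimension zero is trivial. Otherwise, let $C$ be the right-hand side of (G).

Suppose $m(z)\in\partial\|x\|$. Then $\langle\cdot,x\rangle$ attains its maximum over $\partial\|z\|$ at a relative interior point. It is therefore constant there, and $\partial\|z\|\subset\partial\|x\|$. Either the two sets coincide and $m(z)=m(x)$, or $\partial\|z\|$ is a proper face of $\partial\|x\|$. In the second case it has smaller dimension, so $m(z)\in C$ by induction. Consequently,
$$
\partial\|x\|=H(x)=\operatorname{conv}\big(C\cup\{m(x)\}\big).
$$
The point $m(x)$ is not extreme, so all extreme points of $\partial\|x\|$ lie in $C$. Minkowski's theorem gives $\partial\|x\|=C$. ∎

**Example 4.5.** The norm $\|\cdot\|_1+\|\cdot\|_2$ on $\mathbb R^n$, $n\ge2$, is strictly convex and is not differentiable at $e_1$. By (2.1), its subdifferential at $e_1$ contains no gradient, so (G) fails. At $e_1+e_2\epsilon$, the continuation equals $2+\epsilon$, while the extension built from centroids equals $2$.

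### 4.3. Uniqueness at Higher Orders

**Theorem 4.6.** *Let $d\ge2$. If the real norm is polyhedral, then $L_d$ is its only extension of order $d$. Otherwise, it has uncountably many $\Gamma$-invariant extensions of order $d$ that differ from $L_d$ only in the coefficient of $\epsilon^d$.*

We use the following theorem of Klee.

**Lemma 4.7** ([8, Section 4]). *A finite-dimensional norm is polyhedral if its restriction to every two-dimensional subspace is polyhedral.*

Call $x,y\in\mathcal X_1$ *aligned* if $L_1(x+y)=L_1(x)+L_1(y)$. The main step is to construct a substitute for the second derivative of the norm. The derivative itself cannot be used, since it may fail to exist or be infinite.

**Lemma 4.8.** *If the norm is not polyhedral, then there is a $\Gamma$-invariant function $Q:\mathcal X_1\to[0,\infty)$, not identically zero, such that*

- (a) *$Q=0$ on $\mathcal X$;*
- (b) *$Q(ax)=|a_{\rm s}|Q(x)$ for all $a\in\mathbb D_1$;*
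- (c) *$Q(x+y)\le Q(x)+Q(y)$ whenever $x$ and $y$ are aligned.*

*Proof.* **Step 1: flat vectors.** For $x\in\mathcal X_1$, choosing $g\in B^*$ that attains $L_1(x)$ gives
$$
L_1(x)(t)=\langle g,x(t)\rangle\le\|x(t)\|.
$$
Call $x$ *flat* if equality holds for all small $t>0$. Real multiples of flat vectors are flat. So is $av$ for every $a\in\mathbb D_1$ and $v\in\mathcal X$. If $x$ and $y$ are flat and aligned, then for small $t>0$,
$$
L_1(x+y)(t)\le\|x(t)+y(t)\|\le\|x(t)\|+\|y(t)\|=L_1(x+y)(t).
$$
Hence $x+y$ is flat.

Suppose that every vector is flat. By compactness, the norm is then piecewise affine, with finitely many pieces, on each segment. In any two-dimensional subspace, apply this to the four sides of a square centered at $0$. By homogeneity, the norm is polyhedral on that subspace, and Lemma 4.7 gives a contradiction. So there is a vector $z\in\mathcal X_1$ that is not flat.

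**Step 2: a face through $z$.** Choose $g\in B^*$ with $\langle g,z\rangle=L_1(z)$, and let
$$
K=\{x\in\mathcal X_1:\langle g,x\rangle=L_1(x)\}.
$$
This is a convex cone in the Euclidean space $\mathcal X_1\cong\mathcal X\times\mathcal X$, and any two of its elements are aligned. Let $C$ be the face of $K$ whose relative interior contains $z$. It exists even if $K$ is not closed [18, Theorem 18.2], and it is a convex cone containing $0$. We claim that
$$
x,y\text{ aligned and }x+y\in C\quad\Longrightarrow\quad x,y\in C. \tag{4.4}
$$
Indeed, the inequalities $\langle g,x\rangle\le L_1(x)$ and $\langle g,y\rangle\le L_1(y)$ add up to an equality. So $x,y\in K$, and (4.4) follows because $C$ is a face.

Let $C^\flat$ be the set of flat vectors in $C$. By Step 1 it is a convex cone. If it were dense in $C$, the two sets would have the same relative interior [18, Theorem 6.3], and $z$ would be flat. Therefore
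$$
q(x)=\begin{cases}\operatorname{dist}(x,C^\flat),&x\in C,\\0,&x\notin C,\end{cases}
$$
is not identically zero, where the distance is Euclidean. The function $q$ vanishes on flat vectors and is homogeneous for positive real scalars. The distance to a convex cone is subadditive, so (4.4) and $q\ge0$ show that $q$ satisfies (c).

**Step 3: dual scalars.** Let $x\in C$ and $\mu\in\mathbb R$. The vectors $(1\pm\mu\epsilon)x$ are aligned and have sum $2x$, so they lie in $C$. Thus multiplication by $1+\mu\epsilon$ preserves both $C$ and its complement.

By (1.1), the vectors $x_{\rm s}$ and $x_{\rm s}+2x_{\rm i}\epsilon$ are also aligned, with sum $2x$. Hence $x_{\rm s}\in C$, and $(1+\nu\epsilon)x_{\rm s}\in C^\flat$ for every real $\nu$. Divide by $|\nu|$ and let $\nu\to\pm\infty$. This shows that $\pm\epsilon x_{\rm s}$ lie in the closure of $C^\flat$.

Translation by $\mu\epsilon x_{\rm s}$ therefore preserves the distance to $C^\flat$. It follows that $q((1+\mu\epsilon)x)=q(x)$ for all $x\in\mathcal X_1$.

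**Step 4: symmetrization.** Put $Q(x)=\sup_{\gamma\in\Gamma}q(\gamma x)$. This is at most the Euclidean length of $x$, and $Q\ge q$. The group $\Gamma$ preserves flatness and alignment, so $Q$ vanishes on flat vectors and satisfies (c). In particular, (a) holds.

If $a_{\rm s}\ne0$, then (b) follows from Step 3, positive homogeneity, and $-I\in\Gamma$. If $a_{\rm s}=0$, then $ax=ax_{\rm s}$ is flat, and (b) holds again. ∎

*Proof of Theorem 4.6.* Suppose that the norm is not polyhedral. For real $r\ge0$, define
$$
f_r(x)=L_d(x)+r\,Q(x_{\rm s}+x_{\rm i}\epsilon)\,\epsilon^d.
$$
These maps are distinct, $\Gamma$-invariant, and positive at nonzero vectors. They agree with the norm on $\mathcal X$ by (a). They are homogeneous by (b), since $|a|\epsilon^d=|a_{\rm s}|\epsilon^d$.

If the truncations of $x$ and $y$ to order one are aligned, the triangle inequality follows from (c) and Proposition 3.2. If they are not, then $L_d(x)+L_d(y)-L_d(x+y)$ has a positive leading coefficient in degree $0$ or $1$. Since $d\ge2$, the added terms cannot change its sign. Thus each $f_r$ is an extension.

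Now suppose that the norm is polyhedral, and let $f$ be any extension. Put $n=\dim\mathcal X$ and triangulate the facets of the unit ball. Given $x\in\mathcal X_d$, the cone over one of the simplices contains $x(t)$ along a sequence $t\downarrow0$. The vertices $v_1,\dots,v_n$ of this simplex form a basis, and
$$
x=\sum_j\lambda_jv_j\ \text{ with }0\le\lambda_j\in\mathbb D_d,\qquad\|v_j\|=1,\qquad\Big\|\sum_jv_j\Big\|=n.
$$
The triangle inequality gives $f(x)\le\sum_j\lambda_j$. For a real number $M$ larger than every $\lambda_j$, it also gives
$$
nM=f\Big(M\sum_jv_j\Big)\le f(x)+\sum_j(M-\lambda_j).
$$
Hence $f(x)=\sum_j\lambda_j$, independently of $f$. ∎

## 5. Dual-Valued Matrix Norms

### 5.1. Definitions

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$, or $\mathbb H$. Let $\mathbb F_d=\mathbb F[\epsilon]/(\epsilon^{d+1})$, with $\epsilon$ central and fixed by conjugation. We give $\mathbb F^{m\times n}$ the inner product $\operatorname{Re}\operatorname{tr}(A^*B)$. We assume $m\ge n$, since the other case follows by taking adjoints. The symbol $\operatorname{diag}(x)$ denotes the $m\times n$ matrix with diagonal $x$.

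A dual-valued norm $f$ on $\mathbb F_d^{m\times n}$ is *unitarily invariant* if $f(UAV)=f(A)$ for all unitary $U$ and $V$ over $\mathbb F_d$. A *dual-valued symmetric gauge function* is a dual-valued norm on $\mathbb D_d^n$ that is invariant under signed permutations. For a real symmetric gauge function $\Phi$, put $\|A\|_\Phi=\Phi(\sigma(A))$ on $\mathbb F^{m\times n}$.

We use the classical singular value inequalities of Weyl, Ky Fan, and Mirsky [1, 11]. They hold over $\mathbb H$ as well, because the complex representation of a quaternion matrix repeats each singular value twice.

### 5.2. Unitarily Invariant Dual-Valued Matrix Norms

The following theorem extends von Neumann's theorem [20]. The vector $\sigma(A)$ of dual singular values is defined in Lemma 5.2.

**Theorem 5.1.** *Let $d\ge1$.*

- (i) *The formula $f(A)=\Psi(\sigma(A))$ is a bijection between the dual-valued symmetric gauge functions $\Psi$ on $\mathbb D_d^n$ and the unitarily invariant dual-valued norms $f$ on $\mathbb F_d^{m\times n}$. The norm $f$ extends $\|\cdot\|_\Phi$ if and only if $\Psi$ extends $\Phi$.*
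- (ii) *The norm $\|\cdot\|_\Phi$ has a dual continuation of order $d$ if and only if $\Phi$ has one. The two continuations then correspond under this bijection.*

For $d=1$, part (ii) is closely related to the derivative formulas of Watson [21] and of Lewis and Sendov [9]. The proof of (i) follows the classical route through majorization and needs two lemmas.

The decomposition in the first lemma is known for $d=1$ [5, 16] and for real formal series [6, Corollary 4.13]. It belongs to Rellich's perturbation theory [17]. We include a proof that covers all our cases.

**Lemma 5.2.** *Every $A\in\mathbb F_d^{m\times n}$ can be written as $U\operatorname{diag}(\sigma(A))V^*$, with $U,V$ unitary and $\sigma_1(A)\ge\dots\ge\sigma_n(A)\ge0$ in $\mathbb D_d$. The ordinary singular values of $A(t)$ satisfy*
$$
\sigma_j(A(t))=\sigma_j(A)(t)+O(t^{d+1})\qquad(t\downarrow0). \tag{5.1}
$$
*In particular, $\sigma(A)$ is unique and unitarily invariant.*

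*Proof.* We first show, by induction on the size, that a Hermitian matrix $H$ over $\mathbb F[[t]]$ is unitarily diagonalizable. If $H$ is not scalar, write $H=hI+t^\nu H'$, where $h$ is a real polynomial and $H'(0)$ is not scalar. After a constant unitary similarity, $H'(0)=\Lambda_1\oplus\Lambda_2$, where the blocks are real diagonal and have no common eigenvalue.

Suppose that the upper right block of $H'$ vanishes below degree $l\ge1$ and has coefficient $R$ in degree $l$. Put
$$
K=\begin{pmatrix}0&Z\\-Z^*&0\end{pmatrix}.
$$
Replacing $H'$ by $e^{-t^lK}H'e^{t^lK}$ preserves lower degrees and changes $R$ to $R+\Lambda_1Z-Z\Lambda_2$. A suitable $Z$ makes this zero. The product of these unitary factors over all $l$ converges as a formal series and block diagonalizes $H$. The induction hypothesis applies to the blocks.

Taking $H=A(t)^*A(t)$ gives a unitary $V$ such that $A(t)V$ has orthogonal columns. A nonzero column has the form $t^\nu w$ with $w(0)\ne0$. It equals $t^\nu\sqrt{w^*w}$ times a unit vector, where the square root is an invertible real series.

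These unit vectors are orthogonal. Complete them to a unitary $U$ by adjoining constant vectors and applying Gram–Schmidt. Reducing modulo $t^{d+1}$ and sorting the diagonal gives the decomposition.

For any such decomposition over $\mathbb F_d$, the polynomial matrices $U(t)$ and $V(t)$ are within $O(t^{d+1})$ of their unitary polar factors. Hence $A(t)$ is within $O(t^{d+1})$ of a matrix with singular values $\sigma_j(A)(t)$. Weyl's perturbation bound gives (5.1). ∎

**Lemma 5.3.** *Let $x,y\in\mathbb D_d^n$ be nonnegative, with $x_1\ge\dots\ge x_n$ and $\sum_{j\le k}x_j\le\sum_{j\le k}y_j$ for all $k$. Then $\Psi(x)\le\Psi(y)$ for every dual-valued symmetric gauge function $\Psi$.*

*Proof.* We use the transfer argument of Hardy, Littlewood, and Pólya [7], with Lemma 2.1 in place of division.

Multiplying one coordinate by $\lambda$, where $0\le\lambda\le1$, is a convex combination of the identity and a sign change, with weights $(1\pm\lambda)/2$. So it does not increase $\Psi$. By Lemma 2.1, this settles the case in which $x_j\le y_j$ for all $j$.

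Otherwise, let $l$ be the first index with $x_l>y_l$. There is $j<l$ with $x_j<y_j$. Put
$$
\delta=\min\{y_j-x_j,\ x_l-y_l\},\qquad y'=y-\delta e_j+\delta e_l.
$$
Since $y_j>x_j\ge x_l>y_l$, Lemma 2.1 gives $\delta=\lambda(y_j-y_l)$ with $0\le\lambda\le1$. Thus $y'$ is a convex combination of $y$ and a permutation of $y$, so $\Psi(y')\le\Psi(y)$.

The pair $x,y'$ again satisfies the hypotheses. Indeed, $x_k\le y'_k$ for $k<l$, and the partial sums from $l$ onward are unchanged. Moreover, $y'$ agrees with $x$ in more coordinates than $y$ does. Induction completes the proof. ∎

*Proof of Theorem 5.1.* If $f$ is unitarily invariant, then $\Psi(x)=f(\operatorname{diag}x)$ is a dual-valued symmetric gauge function. Lemma 5.2 gives $f=\Psi\circ\sigma$.

Conversely, let $\Psi$ be given and put $f=\Psi\circ\sigma$. By Lemma 5.2, $f$ is unitarily invariant, positive at nonzero matrices, and satisfies $f(\operatorname{diag}x)=\Psi(x)$. It is homogeneous because $\sigma(aA)=|a|\sigma(A)$. Apply Ky Fan's inequalities to $A(t)$ and $B(t)$, and take expansions using (5.1). This gives
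$$
\sum_{j\le k}\sigma_j(A+B)\le\sum_{j\le k}\big(\sigma_j(A)+\sigma_j(B)\big)\qquad(1\le k\le n).
$$
By Lemma 5.3,
$$
f(A+B)\le\Psi(\sigma(A)+\sigma(B))\le f(A)+f(B).
$$
The statement about extensions follows by restricting to $\mathbb F^{m\times n}$.

For (ii), formula (5.1) gives $\|A(t)\|_\Phi=\Phi(\sigma(A)(t))+O(t^{d+1})$. Also, $\Phi(x(t))=\|\operatorname{diag}x(t)\|_\Phi$. These two identities give both implications and the correspondence. ∎

One consequence is an Eckart–Young–Mirsky theorem for all these norms. Its Frobenius case for dual complex matrices of order one is due to Qi et al. [14].

**Corollary 5.4.** *If $f=\Psi\circ\sigma$ is a unitarily invariant dual-valued norm, then*
$$
\Psi(\sigma(A)-\sigma(B))\le f(A-B).
$$
*The SVD of $A$ truncated after $k$ terms minimizes $f(A-B)$ among matrices $B$ with at most $k$ nonzero singular values.*

*Proof.* Mirsky's inequality
$$
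\sum_{j\in S}|\sigma_j(A)-\sigma_j(B)|\le\sum_{j\le|S|}\sigma_j(A-B)
$$
holds for every index set $S$, and it passes to $\mathbb D_d$ by (5.1). Lemma 5.3 gives the first claim.

If $\sigma_j(B)=0$ for $j>k$, then coordinatewise monotonicity gives
$$
\Psi(\sigma(A)-\sigma(B))\ge\Psi(0,\dots,0,\sigma_{k+1}(A),\dots,\sigma_n(A)).
$$
The right-hand side is the error of the truncation. ∎

We next decide when a unitarily invariant norm has just one extension.

**Theorem 5.5.** *Let $\Phi$ be a real symmetric gauge function.*

- (i) *If $\Phi$ satisfies* (G), *then $\|\cdot\|_\Phi$ has only one extension of order one, even among norms not assumed to be unitarily invariant. Otherwise, it has at least two unitarily invariant extensions of order one.*
- (ii) *For $d\ge2$, it has exactly one unitarily invariant extension of order $d$ if and only if $\Phi$ is polyhedral.*

To avoid assuming invariance in (i), we use the following consequence of the general form.

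**Lemma 5.6.** *Let $f$ be any extension of $\|\cdot\|_\Phi$ of order one. Then $f(UBV^*)=f(U_{\rm s}BV_{\rm s}^*)$ for all $B\in\mathbb F_1^{m\times n}$ and all unitary $U,V$ over $\mathbb F_1$.*

*Proof.* Put $A=U_{\rm s}BV_{\rm s}^*$, $K=U_{\rm i}U_{\rm s}^*$, and $K'=V_{\rm s}V_{\rm i}^*$. The matrices $K$ and $K'$ are skew-Hermitian, and
$$
UBV^*=A+(KA_{\rm s}+A_{\rm s}K')\epsilon.
$$
We may assume $A_{\rm s}\ne0$. For $G\in\partial\|A_{\rm s}\|_\Phi$, the function $t\mapsto\langle G,e^{tK}A_{\rm s}e^{tK'}\rangle$ is at most $\|A_{\rm s}\|_\Phi$, with equality at $t=0$. Its derivative $\langle G,KA_{\rm s}+A_{\rm s}K'\rangle$ at $0$ therefore vanishes. The claim follows from (4.1). ∎

*Proof of Theorem 5.5.* The group $\Gamma$ of $\Phi$ contains the signed permutations. So Theorems 4.4, 4.6, and 5.1 give (ii) and the second assertion of (i).

Suppose that $\Phi$ satisfies (G), and let $f$ be an extension of $\|\cdot\|_\Phi$ of order one. Write $A=U\operatorname{diag}(\sigma(A))V^*$. The map
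$$
x\mapsto f(U_{\rm s}\operatorname{diag}(x)V_{\rm s}^*)
$$
is an extension of $\Phi$. By Theorem 4.4, it is the dual continuation of $\Phi$. By Lemma 5.6, its value at $\sigma(A)$ is $f(A)$. Thus $f$ is determined. ∎

### 5.3. Dual-Valued Ky Fan $p$-$k$-Norms

Let $1\le p\le\infty$ and $1\le k\le n$. The Ky Fan $p$-$k$-norm has the gauge function
$$
\Phi_{k,p}(x)=\max_{|S|=k}\|x_S\|_p,
$$
where $x_S$ is obtained by setting the coordinates outside $S$ to zero.

**Theorem 5.7.**

- (i) *Every extension $f$ of order one of the Ky Fan $p$-$k$-norm satisfies*
$$
f(A)=\big\|(\sigma_1(A),\dots,\sigma_k(A))\big\|_p\quad\text{for all }A\in\mathbb F_1^{m\times n}, \tag{5.2}
$$
*where the right-hand side is the dual continuation of the vector $p$-norm.*
- (ii) *For $d\ge2$, the unitarily invariant extension of order $d$ is unique if and only if $k=1$ or $p\in\{1,\infty\}$.*
- (iii) *The dual continuation of order $d$ exists if and only if $k=1$, or $p\in\mathbb N\cup\{\infty\}$, or $p>d$. It then satisfies* (5.2) *on $\mathbb F_d^{m\times n}$.*

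*Proof.* We first check (G). For $p\in\{1,\infty\}$, the gauge function is polyhedral. Let $1<p<\infty$ and $x\ne0$. By the rule for the subdifferential of a finite maximum, $\partial\Phi_{k,p}(x)$ is the convex hull of the vectors
$$
g_S=(\nabla\|\cdot\|_p)(x_S),
$$
taken over the maximizing sets $S$. We have $\Phi_{k,p}\le\|\cdot\|_p$, with equality at $x_S$. Hence $\partial\Phi_{k,p}(x_S)=\{g_S\}$, and (G) holds.

For small $t>0$, the coordinates of $\sigma(A)(t)$ are nonnegative and nonincreasing. So $\Phi_{k,p}(\sigma(A)(t))$ is the $p$-norm of the first $k$ of them. Theorems 5.1 and 5.5 now give (i).

The gauge function is polyhedral if $k=1$ or $p\in\{1,\infty\}$. Otherwise, it restricts to a strictly convex norm on a coordinate plane. Theorem 5.5 gives (ii).

For (iii), let $x\in\mathbb D_d^n$. The order of the numbers $|x_j(t)|$ is constant for small $t>0$. Also, $\Phi_{k,p}$ restricts to the $p$-norm on $\mathbb R^k$. By Theorem 5.1, it therefore suffices to treat that $p$-norm. If $k=1$ or $p=\infty$, then $\|x(t)\|_p$ is a polynomial for small $t>0$.

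Otherwise, write a nonzero $x(t)$ as $t^\nu y(t)$ with $y(0)\ne0$. If $y_j(0)\ne0$ or $p$ is an integer, then $|y_j(t)|^p$ agrees for small $t\ge0$ with an analytic function. The remaining terms are $O(t^p)$.

Thus, if $p$ is an integer or $p>d$, the sum $\sum_j|y_j(t)|^p$ has an expansion with positive standard part. Its $p$th root then has an expansion, and so does $\|x(t)\|_p$.

In the remaining case, $k\ge2$ and $p<d$ is not an integer. Then
$$
\|(1,t,0,\dots,0)\|_p=1+t^p/p+o(t^p),
$$
which has no expansion of order $d$. ∎

## 6. Causal Emergence

Zhang et al. [23] measured the reversibility of a Markov chain by Schatten norms. Qi and Cui [13] studied Markov chains over the dual numbers. By [22, Proposition 6.6], for $1\le p<2$ the continued Schatten $p$-norm of a dual transition matrix is largest exactly at the real permutation matrices. This conclusion depends neither on the order nor on the choice of extension.

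A *transition matrix of order $d$* is a matrix $P\in\mathbb D_d^{n\times n}$ with nonnegative entries and all column sums equal to one.

**Proposition 6.1.** *Let $f$ be any extension of order $d$ of $\|\cdot\|_\Phi$ on $\mathbb R^{n\times n}$. Its maximum over the transition matrices of order $d$ is*
$$
\mu=\max\Big\{\Phi(\sqrt{n_1},\dots,\sqrt{n_n}):\ n_j\in\mathbb Z_{\ge0},\ \sum_jn_j=n\Big\}.
$$
*The maximizers are exactly the real permutation matrices if and only if $(1,\dots,1)$ is the only maximizing tuple. This holds for the Schatten $p$-norms with $1\le p<2$.*

*Proof.* For a map $\tau$ of $\{1,\dots,n\}$ into itself, let $M_\tau$ have columns $e_{\tau(j)}$. The matrix $M_\tau M_\tau^\top$ is diagonal with entries $n_j=|\tau^{-1}(j)|$. So the singular values of $M_\tau$ are the numbers $\sqrt{n_j}$.

Put $w_\tau=\prod_jP_{\tau(j),j}\ge0$. Expanding products of column sums gives $\sum_\tau w_\tau=1$ and $P=\sum_\tau w_\tau M_\tau$. Hence
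$$
f(P)\le\sum_\tau w_\tau\|M_\tau\|_\Phi\le\mu.
$$
Each maximizing tuple gives a maximizer $M_\tau$. This proves the formula and the necessity of the condition.

Suppose that the condition holds and $f(P)=\mu$. Then $w_\tau=0$ unless $\tau$ is a permutation. Some $w_\tau$ has positive standard part, so all the entries $P_{\tau(j),j}$ for this permutation are invertible. If another entry of $P$ were nonzero, changing one value of $\tau$ would give a map that is not a permutation and has nonzero weight. Thus $P=M_\tau$.

Finally, for $p<2$ we have $\sum_jn_j^{p/2}<n$ whenever some $n_j\ge2$. ∎

## 7. Conclusions

At order one, formula (4.1) gives every dual-valued norm in finite dimensions. The dual continuation is the largest extension of a real norm, and it is the only one exactly under condition (G). At each higher order, only polyhedral norms have a unique extension. At all orders, the unitarily invariant norms are the dual-valued symmetric gauge functions of the singular values.

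Table 1 lists the consequences for common norms.

**Table 1.** Extensions of common norms, for $n\ge2$. In the last three rows, uniqueness for $d\ge2$ is among unitarily invariant extensions.

| Real norm | Unique for $d=1$ | Unique for $d\ge2$ | $T_d$ exists |
|---|---|---|---|
| Vector and operator 1- and $\infty$-norms over $\mathbb R$ | yes | yes | always |
| Vector $p$-norm, $1<p<\infty$ | yes | no | iff $p\in\mathbb N$ or $p>d$ |
| Ky Fan $k$-norm, including spectral and nuclear | yes | yes | always |
| Ky Fan $p$-$k$-norm, $1<p<\infty$, $k\ge2$ | yes | no | iff $p\in\mathbb N$ or $p>d$ |
| Nuclear norm plus Frobenius norm | no | no | always |

For $d\ge2$, Theorem 4.3 characterizes all dual-valued norms but does not parametrize them. Finding an analogue of (4.1) at these orders remains open.
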